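\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\M}{\mat{M}}
\newcommand{\X}{\mat{X}}
\newcommand{\F}{\mat{F}}
\newcommand{\Mhat}{\widehat{\M}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Fi}{\mathcal{I}}

\title{The Limits of 1-Bit Matrix Completion on Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davenport, Plan, van den Berg and Wootters proved that $D\gtrsim\log d$ randomly placed noisy bits per row determine the distribution generated by a $d\times d$ matrix of nuclear norm $O(d)$, up to squared Hellinger error $O(D^{-1/2})$. Their theorem needs noise with bounded hazard rate, but no bound on the entries. Many guarantees in matrix completion keep a polynomial rate when the random positions are replaced by the edges of an expander. We show that this one does not. For large powers of two $D$ and $d\ge2D$, we construct a $D$-regular Ramanujan sampling pattern on which every estimator in the logistic model has worst-case error at least $c(\log D)^{-9/2}$. The pattern may contain half of all the entries. Conversely, for $D\ge\log d$, a convex program attains $(\log D)^{-4+o(1)}$ on every Ramanujan pattern. We determine the rate on the worst Ramanujan pattern, up to logarithmic factors, for all noise with bounded hazard rate whose Fisher information decreases away from the origin. It is governed by the flatness of the link function, which plays no role under random sampling. For Student noise with $\kappa$ degrees of freedom it is $D^{-2/(\kappa+6)}$. When we also take the worst link with a given hazard bound, the rate for $D\ge\log d$ is $(\log D)^{-2}$, up to constants. Finally, in the logistic model a degree polynomial in the normalized nuclear norm does not guarantee even a small constant error.
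\end{abstract}

\section{Introduction}

In 1-bit matrix completion, each observed entry of an unknown matrix $\M$ yields one bit, which equals $1$ with probability $f(M_{i,j})$. Davenport, Plan, van den Berg and Wootters \cite{DPVW} proved two guarantees for this problem over a nuclear-norm ball. The first concerns $\M$ itself. It requires bounded entries, and it deteriorates when $f$ is flat. The second concerns the matrix of probabilities $f(\M)$, and it has neither defect. This makes it unusual in a subject where some restriction on spikiness is almost always imposed.

The lower bounds of \cite{DPVW} apply to any set of observed positions, whereas the upper bounds require the set to be random. We ask how far that requirement can be relaxed in the second guarantee. The usual substitute for randomness is a spectral gap, which has the advantage that it can be checked for a given pattern. We find that even an optimal spectral gap is far too weak. In the logistic model with a fixed nuclear-norm bound, error $\varepsilon$ is reached with $O(\varepsilon^{-2}+\log d)$ random observations per row. On some Ramanujan graphs it takes $\exp(c\,\varepsilon^{-2/9})$. We also prove upper bounds showing that these graphs are close to the worst possible.

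\subsection{Matrix completion on expanders}

Heiman, Schechtman and Shraibman \cite{HSS} showed that a matrix of bounded max-norm can be completed from its entries on a $D$-regular Ramanujan graph with mean squared error $O(D^{-1/2})$. More general patterns are treated in \cite{LS,FNPPW}, and exact recovery under incoherence assumptions in \cite{BJ,BV}. Work on binary observations has mostly retained random sampling \cite{CZ,KLMS}. The closest earlier result is due to Bhaskar and Javanmard \cite{BhJ}, who analyze 1-bit observations on a graph with a spectral gap, assuming exact low rank and bounded entries.

Each of these guarantees restricts spikiness in some way, and the error bounds decay polynomially in $D$. The lower bounds for fixed patterns in \cite{DPVW,FNPPW}, when applied to Ramanujan graphs, decay at least as fast as $D^{-1/2}$. They leave open the possibility that such graphs are as good as random patterns for recovering $f(\M)$.

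\subsection{Bounded independence and polynomial approximation}

Our arguments rest on an analogy. An expander of degree $D$ averages polynomials of degree $c\log D$ in the entries of a matrix of small max-norm almost correctly. In this respect it resembles a distribution with bounded independence. Parity is a standard obstruction for such distributions \cite{BGP}, and it drives our lower bounds. The polynomial in the proof of Theorem~\ref{thm:constant} follows the approximation of parity by Aspnes et al.\ \cite{ABFR}.

In the upper bounds, we apply expander mixing to a squared error as in \cite{HSS}. We replace a link by a polynomial at an exponential cost in norm, as in \cite{SSS}, and we build cutoff polynomials by the method of \cite{DGJSV}. Our contribution is the resulting set of minimax bounds for matrix completion, and in particular their dependence on the link.

\subsection{Challenges}

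The following sketch, made precise in the appendix, shows what goes wrong. Index rows and columns by $x,y\in\{0,1\}^m$, and observe an entry when the integer $x\cdot y$ is even. This is essentially a Hadamard matrix, so its expansion is optimal. Let $z_0$ be an odd integer near $m/4$, and put
\[
M_{x,y}=t\,(x\cdot y-z_0).
\]
Every observed entry has magnitude at least $t$. For $t$ of order $m$, the logistic link is saturated at all of them, and the data cannot reveal whether $1$ has been added to a column. Yet a fraction of order $m^{-1/2}$ of the entries equal zero, and at those entries the addition matters. The nuclear norm of $\M$ is too large by a factor of order at most $m^2$, which we repair by keeping only a fraction $m^{-4}$ of the rows. This leaves an error of order $m^{-9/2}$.

A nearly matching upper bound has two difficulties to overcome. The error matrix $f(\Mhat)-f(\M)$ need not have small nuclear norm, so expander mixing does not apply to it directly. In addition, all the observations may lie in the flat part of $f$, so the estimator must use very weak observations efficiently.

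\subsection{Notation}

Matrices are $d\times d$ unless stated otherwise, and functions act on them entrywise. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, nuclear and entrywise maximum norms. The max-norm $\gamma(\X)$ is the minimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over all factorizations $X_{i,j}=\langle u_i,v_j\rangle$. For $p,q\in[0,1]$ let
\[
d_H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\]
It satisfies $(p-q)^2\le d_H^2(p,q)\le2|p-q|$. For matrices, $d_H^2$ is the average over all $d^2$ entries. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Organization of the paper}

Section~\ref{sec:problem} defines the model. Section~\ref{sec:main} gives the estimators, the upper bounds and the lower bounds. Section~\ref{sec:disc} lists what remains open. The appendix contains all proofs.

\section{The 1-bit completion problem on a fixed pattern}\label{sec:problem}

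\subsection{Observation model}

Fix a differentiable link $f:\R\to(0,1)$ and a pattern $\Omega\subset[d]\times[d]$. For $(i,j)\in\Omega$ we observe independent bits $Y_{i,j}\in\{0,1\}$ with means $f(M_{i,j})$. The matrix belongs to
\[
G=\{\M:\|\M\|_*\le Rd\}.
\]
In the notation of \cite{DPVW}, $R=\alpha\sqrt r$. The minimax risk of the pattern is
\[
\risk(\Omega)=\inf_{\widehat{\mat P}}\ \sup_{\M\in G}\ \E\,d_H^2\bigl(\widehat{\mat P},f(\M)\bigr),
\]
where $\widehat{\mat P}$ ranges over all estimators with values in $[0,1]^{d\times d}$.

Let $\mat A_\Omega$ be the indicator matrix of $\Omega$ and $\mat J$ the all-ones matrix. We call $\Omega$ a \emph{Ramanujan pattern of degree $D$} if it has exactly $D$ entries in each row and column and
\[
\Bigl\|\mat A_\Omega-\frac Dd\,\mat J\Bigr\|\le2\sqrt{D-1}.
\]
Throughout the paper we write $\ell=\log D$, and we assume that $D$ exceeds a sufficiently large constant and that $1\le R\le\sqrt D$. For larger $R$, the guarantee of \cite{DPVW} is already vacuous. Constants are absolute in Theorems~\ref{thm:any} and~\ref{thm:sharp}. Elsewhere they may depend on $f$, but never on $R$, $D$ or $d$.

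\subsection{Regular links}

The Fisher information of one bit is $\Fi(x)=f'(x)^2/[f(x)(1-f(x))]$. The steepness and flatness parameters of \cite{DPVW} are
\[
L=\sup_{x\in\R}\frac{|f'(x)|}{f(x)(1-f(x))},\qquad \beta_\tau=\sup_{|x|\le\tau}\frac1{\Fi(x)} .
\]
When $f$ is the distribution function of the noise, $L<\infty$ says that both tails have bounded hazard rate. We call $f$ \emph{regular} if it is a continuously differentiable distribution function with $f'>0$ and, for some constant $C_f$,
\[
\Fi(y)\le C_f\,\Fi(x)\qquad\text{whenever }|y|\ge|x|.
\]
For a regular link, let $\tau_*\ge1$ be the unique solution of $(\tau\ell)^4\beta_\tau=R^2D$, and define
\begin{equation}\label{eq:Psi}
\Psi=\frac{R^2}{(\tau_*\ell)^2}=R\sqrt{\frac{\beta_{\tau_*}}{D}} .
\end{equation}

\begin{example}[Logistic and Laplace noise]
Here $\Fi(x)\asymp e^{-|x|}$ and $L<\infty$. Thus $\tau_*\asymp\ell$ and $\Psi\asymp R^2/\ell^4$.
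\end{example}

\begin{example}[Gaussian noise]
For the probit link, $\Fi(x)\asymp(1+|x|)e^{-x^2/2}$ and $L=\infty$. Thus $\tau_*\asymp\sqrt\ell$ and $\Psi\asymp R^2/\ell^3$.
\end{example}

\begin{example}[Student noise]
With $\kappa>0$ degrees of freedom, $\Fi(x)\asymp(1+|x|)^{-\kappa-2}$ and $L<\infty$. Thus
\[
\Psi\asymp\frac{R^2}{\ell^2}\Bigl(\frac{\ell^4}{R^2D}\Bigr)^{2/(\kappa+6)} .
\]
The case $\kappa=1$ is Cauchy noise.
\end{example}

\section{Main results}\label{sec:main}

\subsection{Convex programming}

We use two estimators. The first is the maximizer of the likelihood over $G$, as in \cite{DPVW}. The second is defined for regular links and has a parameter $\delta\in(0,1]$:
\begin{equation}\label{eq:program}
\Mhat\in\mathop{\rm arg\,min}_{\X\in G}\sum_{(i,j)\in\Omega}\int_0^{X_{i,j}}\frac{f(t)-Y_{i,j}}{\sqrt{f(t)(1-f(t))+\delta}}\,dt .
\end{equation}
This program is convex for every regular link, including Student links, whose log-likelihood is not concave. For the logistic link, the limit $\delta=0$ gives the exponential loss of boosting; see \cite{BSS} for losses of this kind.

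\subsection{Recovery of the distribution}

Our first bound assumes only that $L$ is finite. Rescaling the argument of $f$ lets us normalize to $L\le1$.

\begin{theorem}\label{thm:any}
Let $L\le1$, and let $\Omega$ be a Ramanujan pattern of degree $D\ge\log d$. For every $\M\in G$, the maximum likelihood estimator over $G$ satisfies
\[
\E\,d_H^2\bigl(f(\Mhat),f(\M)\bigr)\le\frac{CR^2}{\ell^2}.
\]
\end{theorem}

For a regular link the bound can be expressed in terms of its flatness.

\begin{theorem}\label{thm:upper}
Let $f$ be regular, let $\Omega$ be a Ramanujan pattern of degree $D$, and let $\M\in G$. Let $\Mhat$ solve \eqref{eq:program}.
\begin{enumerate}
\item[(a)] If $L<\infty$ and $\delta=1/D$, then
\[
\E\,d_H^2\bigl(f(\Mhat),f(\M)\bigr)\le C\bigl(\ell^2+\sqrt{\log d}\,\bigr)\Psi .
\]
\item[(b)] Suppose either that $f$ is the logistic, Laplace or probit link, $\log d\le D$ and $\delta=1$, or that $f$ is a Student link, $\log d\le D^{2/(\kappa+4)}$ and $\delta=(\log d)/D$. Then
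\[
\E\,d_H^2\bigl(f(\Mhat),f(\M)\bigr)\le C(\log\ell)^2\,\Psi .
\]
\end{enumerate}
\end{theorem}

\subsection{Room for improvement?}

These bounds are much weaker than the rate $R/\sqrt D$ of random sampling. The next three theorems show that the loss is real, and they apply to all estimators.

Let $D$ and $d\ge2D$ be powers of two. Section~\ref{sec:pattern} constructs a Ramanujan pattern $\Omega_{D,d}$ of degree $D$ that depends on neither $f$ nor $R$. For $d=2D$ it is given by an explicit formula and contains half of the entries.

\subsubsection{Recovery with a regular link}

\begin{theorem}\label{thm:lower}
For every regular link,
\[
\risk(\Omega_{D,d})\ge\frac{c\,\min\{1,\Psi\}}{\sqrt\ell}.
\]
\end{theorem}

Under the assumptions of Theorem~\ref{thm:upper}(b), the risk of the worst Ramanujan pattern is therefore determined to within a factor $O(\sqrt\ell\,(\log\ell)^2)$. For fixed $R$ we obtain the following rates.
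\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Noise & Lower bound on $\Omega_{D,d}$ & Upper bound on Ramanujan patterns\\ \hline\hline
Logistic, Laplace & $(\log D)^{-9/2}$ & $(\log D)^{-4+o(1)}$\\ \hline
Gaussian & $(\log D)^{-7/2}$ & $(\log D)^{-3+o(1)}$\\ \hline
Student & $D^{-2/(\kappa+6)-o(1)}$ & $D^{-2/(\kappa+6)+o(1)}$\\ \hline
Cauchy & $D^{-2/7-o(1)}$ & $D^{-2/7+o(1)}$\\ \hline
\end{tabular}
\end{center}

\begin{remark}[When a polynomial rate survives]
Fix $R$ and a regular link with $L<\infty$, and consider dimensions $d\le D^2$, say. All Ramanujan patterns have risk $O(D^{-c})$ for some $c>0$ if and only if $\beta_\tau$ grows at most polynomially. Indeed, polynomial growth gives $\tau_*\ge D^{c}$, and Theorem~\ref{thm:upper}(a) applies. Conversely, a polynomial rate and Theorem~\ref{thm:lower} give $\tau_*\ge D^c$, and hence $\beta_{D^c}\le R^2D$, for all large powers of two $D$.
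\end{remark}

\subsubsection{Recovery with an arbitrary link}

Theorem~\ref{thm:any} is sharp up to a constant factor.

\begin{theorem}\label{thm:sharp}
The link $f(x)=\frac12+\frac14\cos x$ has $L=1$ and satisfies
\[
\risk(\Omega_{D,d})\ge c\min\{1,R^2/\ell^2\}.
\]
If $R\le\sqrt\ell$, the same bound holds for a distribution function $f$, depending on $R$ and $D$, with $f'>0$ and $L\le1$.
\end{theorem}

\subsubsection{Recovery to constant accuracy}

For $\alpha=1$ and random sampling, $O(r+\log d)$ observations per row give any prescribed constant accuracy in the logistic model \cite{DPVW}. On Ramanujan patterns no polynomial in $r$ and $\log d$ suffices.

\begin{theorem}\label{thm:constant}
Let $f$ be the logistic, Laplace or probit link. If $R\ge\exp(C\sqrt\ell\log\ell)$, then $\risk(\Omega_{D,d})\ge c$.
\end{theorem}

With $R=\sqrt r$, the theorem allows $D$ to be as large as $\exp\bigl(c(\log r/\log\log r)^2\bigr)$.

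\subsubsection{Recovery with random sampling or bounded entries}

In our lower bounds the matrix may depend on the pattern, while in \cite{DPVW} it is chosen before the pattern is drawn. Part (a) below confirms that this difference does not explain the gap. Part (b) shows that the logarithmic rates are caused by the lack of an entry bound. Both parts are routine adaptations of \cite{DPVW,HSS}, included for comparison.

\begin{proposition}\label{prop:compare}
Let $L\le1$ and $D\ge C\log d$.
\begin{enumerate}
\item[(a)] If $\Omega$ contains each position independently with probability $D/d$, then with probability at least $0.9$ we have $\risk(\Omega)\le CR/\sqrt D$.
\item[(b)] Let $\Omega$ be a Ramanujan pattern of degree $D$, let $K=\{\M\in G:\|\M\|_\infty\le\alpha\}$, and assume $\beta_\alpha<\infty$. For $\M\in K$, the maximum likelihood estimator over $K$ satisfies $\E\,d_H^2(f(\Mhat),f(\M))\le C_{\alpha,f}(R^4/D)^{1/3}$.
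\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

Recovering the distribution without an entry bound uses more of the randomness of the sample than its spectral gap. A Ramanujan pattern can confine the relevant observations to the flat part of the link, and the parameter $\beta_\tau$ then controls the rate. One consequence is that heavy-tailed dithering protects against a bad pattern, while logistic and Gaussian dithering do not.

We have not closed the factor $\sqrt{\log D}$ between Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}. It is the reciprocal of the probability that $x\cdot y$ takes a single central value. For constant accuracy in the logistic model the gap is wider: apart from the requirement $D\ge\log d$, the degree needed lies between quasi-polynomial in $R$ and $\exp(R^{1/2+o(1)})$. Our lower bounds also concern one family of square Ramanujan patterns. They do not rule out other explicit patterns that perform as well as random ones, but a proof for such a pattern would have to use more than its second singular value.

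\appendix
\section{Proofs of the main results}

For a matrix $\F$, put
\[
\mu(\F)=\frac1{d^2}\sum_{i,j}F_{i,j},\qquad \nu(\F)=\frac1{dD}\sum_{(i,j)\in\Omega}F_{i,j}.
\]
A \emph{rectangle} $Q$ is the product of a set of rows and a set of columns. We write $1_Q$ for its indicator matrix, and $\mu(Q),\nu(Q)$ for $\mu(1_Q),\nu(1_Q)$. All products and powers of matrices below are entrywise.

Let $g=\arcsin\sqrt f$, with values in $[0,\pi/2]$. Then $|g'|=\sqrt{\Fi}/2\le L/4$. Since $d_H^2(f(x),f(y))=2-2\cos(g(x)-g(y))$,
\begin{equation}\label{eq:g}
\tfrac12(g(x)-g(y))^2\le d_H^2(f(x),f(y))\le(g(x)-g(y))^2 .
\end{equation}

Besides symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, we use three published results.
\begin{description}
\item[Random matrices \cite{BvH}.] Let $\mat\Xi$ have independent centered entries bounded by $b$, with variances summing to at most $\sigma^2$ in each row and column. Then $\E\|\mat\Xi\|\le C(\sigma+b\sqrt{\log d})$.
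\item[Jackson's theorem \cite{Riv}.] For $k\ge1$, a $\Lambda$-Lipschitz function on $[-T,T]$ is uniformly within $C\Lambda T/k$ of a polynomial of degree at most $k$.
\item[Signings \cite{MSS}.] The edges of any $D$-regular bipartite graph can be given signs so that the signed biadjacency matrix has operator norm at most $2\sqrt{D-1}$.
\end{description}

\subsection{Mixing for polynomials}

We recall that $\gamma$ is a norm with $\|\X\|_\infty\le\gamma(\X)$. Tensoring factorizations gives $\gamma(\X\X')\le\gamma(\X)\gamma(\X')$. Any factorization $F_{i,j}=\langle u_i,v_j\rangle$ gives
\begin{equation}\label{eq:factor}
\|\F\|_*^2\le\sum_i\|u_i\|_2^2\sum_j\|v_j\|_2^2 ,
\end{equation}
and the singular value decomposition provides one in which both sums equal $\|\F\|_*$.

On a Ramanujan pattern, duality of the operator and nuclear norms gives
\begin{equation}\label{eq:mixnuc}
|\mu(\F)-\nu(\F)|\le\frac{2\|\F\|_*}{d\sqrt D}.
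\end{equation}
If $\F$ is supported on a rectangle $Q$, then \eqref{eq:factor} yields $\|\F\|_*\le d\sqrt{\mu(Q)}\,\gamma(\F)$, and so
\begin{equation}\label{eq:mix}
|\mu(\F)-\nu(\F)|\le2\sqrt{\mu(Q)/D}\;\gamma(\F).
\end{equation}

\begin{lemma}\label{lem:rect}
Let $\X,\M\in G$. There is a partition of $[d]\times[d]$ into rectangles $Q$, with numbers $T_Q\in\{1,2,4,\dots\}$, such that
\[
\gamma(1_Q\X)\le T_Q,\qquad\gamma(1_Q\M)\le T_Q,\qquad\sum_Q\mu(Q)T_Q^2\le144R^2 .
\]
At most $t+1$ rectangles have $T_Q=2^t$.
\end{lemma}

\begin{proof}
Write $X_{i,j}=\langle u_i,v_j\rangle$ and $M_{i,j}=\langle u_i',v_j'\rangle$, where each of the four families has squared lengths summing to at most $Rd$. Let $a_i$ be the least power of two that is at least $\max\{1,\|u_i\|_2,\|u_i'\|_2\}$. The average of $a_i^2$ is at most $4(1+2R)\le12R$. Define $b_j$ in the same way for columns. Partition the positions according to the pair $(a_i,b_j)$, and set $T_Q=a_ib_j$.
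\end{proof}

\begin{lemma}\label{lem:poly}
If $p$ is a polynomial of degree at most $k$ with $|p|\le1$ on $[-T,T]$, and $\gamma(\X)\le T$, then $\gamma(p(\X))\le3^{k+1}$.
\end{lemma}

\begin{proof}
The coefficients of $p(Tz)$ in the Chebyshev basis have magnitude at most $2$. By the three-term recurrence, the absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $p(Tz)=\sum_jc_jz^j$ with $\sum_j|c_j|\le3^{k+1}$. Every entrywise power of $\X/T$ has max-norm at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

We first record the argument of \cite{DPVW} for a fixed pattern.

\begin{lemma}\label{lem:mle}
Let $L\le1$ and $D\ge\log d$, and suppose $\Omega$ has at most $2D$ entries in each row and column. If $\Mhat$ maximizes the likelihood over a closed subset of $G$ containing $\M$, then
\[
\E\,\nu\bigl((g(\Mhat)-g(\M))^2\bigr)\le CR/\sqrt D .
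\]
\end{lemma}

\begin{proof}
Let $\mathcal L(\X)$ be the log-likelihood of $\X$ minus that of the zero matrix. Since $\mathcal L(\Mhat)\ge\mathcal L(\M)$,
\[
\sum_{(i,j)\in\Omega}{\rm KL}\bigl(f(M_{i,j})\,\|\,f(\widehat M_{i,j})\bigr)\le2\sup_{\X\in G}|\mathcal L(\X)-\E\mathcal L(\X)| .
\]
Each term of $\mathcal L$ is a $1$-Lipschitz function of $X_{i,j}$ that vanishes at zero. By symmetrization and contraction, the right side has expectation at most $CRd\,\E\|\mat\Xi\|$, where $\mat\Xi$ has independent random signs on $\Omega$ and zeros elsewhere. This is at most $CRd\sqrt D$. Divide by $dD$, and use $d_H^2\le{\rm KL}$ and \eqref{eq:g}.
\end{proof}

To prove the theorem, apply Lemma~\ref{lem:rect} to $\Mhat$ and $\M$. Put $\mat H=(g(\Mhat)-g(\M))^2$ and $k=\lfloor\ell/10\rfloor$, so that $9^k\le D^{1/4}$. The rectangles with $T_Q>\ell$ have total measure at most $144R^2/\ell^2$, and they contribute at most $CR^2/\ell^2$ to $\mu(\mat H)$.

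Now let $T_Q\le\ell$. Jackson's theorem gives a polynomial $p_Q$ of degree at most $k$ within $e_Q=CT_Q/\ell$ of $g$ on $[-T_Q,T_Q]$. In particular $e_Q\le C$, and $|p_Q|\le C$ on that interval. By Lemma~\ref{lem:poly}, the matrix
\[
\F=1_Q\,\bigl(p_Q(\Mhat)-p_Q(\M)\bigr)^2
\]
has $\gamma(\F)\le CD^{1/4}$. On $Q$ we have both $\mat H\le2\F+8e_Q^2$ and $\F\le2\mat H+8e_Q^2$. Applying \eqref{eq:mix} to $\F$ and to $1_Q$ gives
\[
\mu(1_Q\mat H)\le4\nu(1_Q\mat H)+24e_Q^2\,\mu(Q)+CD^{-1/4}.
\]
There are at most $C(\log\ell)^2$ such rectangles, and $\sum_Qe_Q^2\mu(Q)\le CR^2/\ell^2$. Hence
\[
\mu(\mat H)\le4\nu(\mat H)+CR^2/\ell^2 .
\]
Lemma~\ref{lem:mle} and \eqref{eq:g} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this section $f$ is regular, so $g'$ is positive and bounded. Define
\[
s(x)=\frac{f'(x)}{2\sqrt{f(x)(1-f(x))+\delta}},\qquad
\rho=\frac R{\sqrt D}\Bigl(1+\sqrt{\frac{\log d}{\delta D}}\Bigr).
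\]

\begin{lemma}\label{lem:convex}
The program \eqref{eq:program} is convex. If $\Mhat$ solves it and
\[
B_{i,j}=(\widehat M_{i,j}-M_{i,j})\int_{M_{i,j}}^{\widehat M_{i,j}}s(t)\,dt\ \ge0,
\]
then $\E\,\nu(\mat B)\le C\rho$.
\end{lemma}

\begin{proof}
Let $v=f(1-f)+\delta$ and $\psi_y=(f-y)/\sqrt v$. Differentiation gives
\[
\psi_0'=\frac{f'\,(f/2+\delta)}{v^{3/2}},\qquad\psi_1'=\frac{f'\,((1-f)/2+\delta)}{v^{3/2}} .
\]
Both are at least $f'/(2\sqrt v)=s$, which proves convexity. First-order optimality gives
\[
\sum_{(i,j)\in\Omega}\psi_{Y_{i,j}}(\widehat M_{i,j})\,(\widehat M_{i,j}-M_{i,j})\le0 .
\]
Let $\mat\Xi$ have entries $\psi_{Y_{i,j}}(M_{i,j})$ on $\Omega$ and zeros elsewhere. Subtract $\langle\mat\Xi,\Mhat-\M\rangle$ from both sides and use $\psi_y'\ge s$ to get
\[
dD\,\nu(\mat B)\le-\langle\mat\Xi,\Mhat-\M\rangle\le2Rd\,\|\mat\Xi\| .
\]
The entries of $\mat\Xi$ are independent and centered, with variance at most $1$ and magnitude at most $\delta^{-1/2}$. Therefore $\E\|\mat\Xi\|\le C\bigl(\sqrt D+\sqrt{(\log d)/\delta}\,\bigr)$.
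\end{proof}

The next lemma reduces the theorem to the choice of one polynomial.

\begin{lemma}\label{lem:transfer}
Let $1\le T\le D$ and $\Lambda,\eta\ge0$. Suppose that a polynomial $p$ of degree at most $k$ satisfies
\[
g'\le p\le C_0\qquad\text{and}\qquad p^2\le\Lambda s+\eta\qquad\text{on }[-T,T].
\]
Then, with $C$ depending only on $C_0$,
\begin{equation}\label{eq:four}
\E\,d_H^2\bigl(f(\Mhat),f(\M)\bigr)\le C\Bigl(\frac{R^2}{T^2}+9^kRT\sqrt{\frac\ell D}+\Lambda\rho+\eta T^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rect} to $\Mhat$ and $\M$. The rectangles with $T_Q>T$ contribute at most $288R^2/T^2$. On the others, both matrices have entries in $[-T,T]$.

Put $P(x)=\int_0^xp$ and $\F=(P(\Mhat)-P(\M))^2$. Since $0<g'\le p$, inequality \eqref{eq:g} shows that $\F$ dominates the squared Hellinger error on these rectangles. The polynomial $P(x)/x$ has degree at most $k$ and is bounded by $C_0$ on $[-T,T]$. Lemma~\ref{lem:poly} therefore gives $\gamma(1_Q\F)\le C9^kT_Q^2$. By Cauchy--Schwarz and Lemma~\ref{lem:rect},
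\[
\sum_{T_Q\le T}T_Q^2\sqrt{\mu(Q)}\le12R\Bigl(\sum_{T_Q\le T}T_Q^2\Bigr)^{1/2}\le CRT\sqrt\ell .
\]
So \eqref{eq:mix} yields
\[
\sum_{T_Q\le T}\mu(1_Q\F)\le\sum_{T_Q\le T}\nu(1_Q\F)+C9^kRT\sqrt{\ell/D}.
\]
On the same rectangles, Cauchy--Schwarz also gives
\[
F_{i,j}\le(\widehat M_{i,j}-M_{i,j})\int_{M_{i,j}}^{\widehat M_{i,j}}p(t)^2\,dt\le\Lambda B_{i,j}+4\eta T^2 .
\]
Now take expectations and apply Lemma~\ref{lem:convex}.
\end{proof}

Since $d_H^2\le2$, we may assume $\Psi\le1$ in the rest of the proof.

\paragraph{Part (a).} Take $T=\tau_*$, and let $p$ be the constant $\sup g'$. From \eqref{eq:Psi} we have $\beta_T\le D$. Also
\[
\frac\pi2\ge\int_{-T}^Tg'\ge\frac T{\sqrt{\beta_T}},
\]
so $T\le2\sqrt{\beta_T}\le D$. On $[-T,T]$ we have $f(1-f)\ge\Fi/L^2\ge\delta/L^2$, and hence $s\ge cg'\ge c\beta_T^{-1/2}$. Lemma~\ref{lem:transfer} applies with $k=0$, $\Lambda=C\sqrt{\beta_T}$ and $\eta=0$. The first three terms of \eqref{eq:four} are at most constant multiples of $\ell^2\Psi$, $\sqrt\ell\,\Psi$ and $\sqrt{\log d}\,\Psi$, respectively.

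\paragraph{Part (b).} We will specify a scale $\tau\asymp\tau_*$ and constants $A,\zeta>0$ below. Put $\varepsilon=\ell^{-A}$ and $T=c_1\tau\ell/\log\ell$, where $c_1\le1$ is a small constant. The first term of \eqref{eq:four} is then at most $C(\log\ell)^2\Psi$.

Consider the function that equals $7/8$ on $[-\tau,\tau]$, equals $1/8$ outside $[-2\tau,2\tau]$, and is linear in between. By Jackson's theorem it is within $1/8$ on $[-T,T]$ of a polynomial $q$ of degree at most $CT/\tau$. Let $n=\lceil8\log(1/\varepsilon)\rceil$ and
\[
w(x)=\sum_{j\ge n/2}\binom nj q(x)^j(1-q(x))^{n-j}.
\]
Then $0\le w\le1$ on $[-T,T]$. By Hoeffding's inequality, $w\ge1-\varepsilon$ for $|x|\le\tau$, and $w\le\varepsilon$ for $2\tau\le|x|\le T$. The degree $k$ of $w$ is at most $CAc_1\ell$, and we choose $c_1$ so that $9^k\le D^\zeta$. Set
\[
p=\max\{1,2\sup g'\}\,(w+\varepsilon).
\]
In each case below, $g'\le D^{-c}\le\varepsilon$ for $|x|\ge\tau$. It follows that $g'\le p\le C$ on $[-T,T]$, and that $p\le C\varepsilon$ for $2\tau\le|x|\le T$. It remains to bound the last three terms of \eqref{eq:four} by $C\Psi$.

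\emph{Logistic, Laplace and probit links.} Take $\tau=c_2\ell$ for the first two and $\tau=c_2\sqrt\ell$ for the third. Choose $c_2\le1$ so small that $f'\ge D^{-1/4}$ on $[-2\tau,2\tau]$. Let $A=4$ and $\zeta=1/4$. Since $\delta=1$, we have $s\ge f'/3$ and $\rho\le2R/\sqrt D$. We may thus take $\Lambda=CD^{1/4}$ and $\eta=C\ell^{-8}$. As $T\le\ell^2$, the three terms sum to at most
\[
C\bigl(R\ell^{5/2}D^{-1/4}+RD^{-1/4}+\ell^{-4}\bigr)\le CR^2\ell^{-4}\le C\Psi .
\]

\emph{Student links.} Take $\tau=\tau_*$, $A=\kappa+1$ and $\zeta=\kappa/(4(\kappa+7))$. We have $\beta_\tau\asymp\tau^{\kappa+2}$, and $\Psi\le1$ gives $1\le R\le\tau\ell$. The definition of $\tau_*$ then implies
\[
D^{1/(\kappa+7)}\le\tau\le CD^{1/(\kappa+4)} .
\]
In particular $T\le D$. On $[-T,T]$,
\[
f(1-f)\ge c(\tau\ell)^{-\kappa}\ge D^{-(\kappa+2)/(\kappa+4)}\ge\delta ,
\]
so $s\ge g'/\sqrt2$ there. Hence $s\ge c\beta_\tau^{-1/2}$ for $|x|\le2\tau$, and $s\ge c\,\ell^{-1-\kappa/2}\beta_\tau^{-1/2}$ for $|x|\le T$. We may therefore take $\Lambda=C\sqrt{\beta_\tau}$ and $\eta=0$. Since $\rho=2R/\sqrt D$, we get $\Lambda\rho\le C\Psi$. Finally,
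\[
9^kT\sqrt\ell\le D^\zeta\ell^{3/2}\tau\le\tau^{1+\kappa/2}\le C\sqrt{\beta_\tau},
\]
so the second term is also at most $C\Psi$. \qed

\subsection{Lower bounds}

\subsubsection{Construction of the pattern}\label{sec:pattern}

Write $D=2^m$, so that $\ell\le m\le3\ell/2$. For $d=2D$, label the rows and the columns by $\{0,1\}^m\times\{\pm1\}$. Join row $(x,\sigma)$ to column $(y,\sigma')$ when
\[
\sigma\sigma'=(-1)^{x\cdot y}.
\]
This pattern is $D$-regular. The matrix $\mat A_\Omega-\frac12\mat J$ is the tensor product of a Hadamard matrix of order $D$ with $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its norm is $\sqrt D$, so the pattern is Ramanujan.

To double $d$, we take the 2-lift \cite{BL} associated with a signing from \cite{MSS}. Each vertex is replaced by two copies with the same label. Each edge is replaced by one of the two perfect matchings between the copies of its endpoints, according to its sign. The singular values of the lift are those of the old matrix together with those of the signed matrix, so the lift is again Ramanujan. Repeating this defines $\Omega_{D,d}$, which has three properties:
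\begin{enumerate}
\item Each label belongs to $d/(2D)$ rows and to $d/(2D)$ columns.
\item Each column has at most one observed entry among the rows with a given label.
\item If an entry with labels $(x,+1)$ and $(y,+1)$ is observed, then $x\cdot y$ is even.
\end{enumerate}

For a function $b:\{0,\dots,m\}\to\R$, let $\gamma(b)$ be the max-norm of the $D\times D$ matrix with entries $b(x\cdot y)$. The identity function has $\gamma\le m$, and a constant $a$ has $\gamma=|a|$. Let $Z\sim{\rm Bin}(m,1/4)$, which is the law of $x\cdot y$ for independent uniform $x,y$. All three lower bounds follow from the next lemma, whose proof is Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $b_0,b_1:\{0,\dots,m\}\to\R$, and put $e(z)=d_H^2\bigl(f(b_0(z)),f(b_1(z))\bigr)$. Let $N$ be a positive integer with $Ne(z)\le1/4$ for all even $z$. Let $\theta\in[1/D,1]$ satisfy
\begin{equation}\label{eq:budget}
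\sqrt\theta\,\Bigl(\gamma(b_0)+\sqrt{1+\theta D/N}\;\gamma(b_1-b_0)\Bigr)\le2R .
\end{equation}
Then $\risk(\Omega_{D,d})\ge\theta\,\E e(Z)/64$.
\end{lemma}

\begin{proof}
Let $S\subset\{0,1\}^m$ consist of the $\lfloor\theta D\rfloor$ vectors $x$ with the largest values of $\sum_ye(x\cdot y)$. Let $Q$ be the rectangle formed by the rows labeled $(x,+1)$ with $x\in S$ and all columns labeled $(y,+1)$. Write $x_i,y_j$ for the vectors in the labels of row $i$ and column $j$. Since $\theta D/2\le|S|\le\theta D$, property 1 gives
\begin{equation}\label{eq:mass}
\mu(Q)\le\frac\theta4,\qquad\frac1{d^2}\sum_{(i,j)\in Q}e(x_i\cdot y_j)\ge\frac\theta8\,\E e(Z).
\end{equation}

Split $S$ into at most $1+\theta D/N$ groups of size at most $N$, and let $a(i)$ be the group containing $x_i$. For an array of bits $\omega=(\omega_{a,j})$, define
\[
M^\omega_{i,j}=b_0(x_i\cdot y_j)+\omega_{a(i),j}\,(b_1-b_0)(x_i\cdot y_j)\qquad\text{for }(i,j)\in Q,
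\]
and let $\M^\omega$ vanish elsewhere. The matrix $(\omega_{a(i),j})$ has max-norm at most $\sqrt{1+\theta D/N}$, as we see by assigning standard basis vectors to the groups. So \eqref{eq:budget} gives
\[
\|\M^\omega\|_*\le d\sqrt{\mu(Q)}\,\gamma(\M^\omega)\le Rd .
\]

Fix $(a,j)$, and let $U$ be the set of positions affected by $\omega_{a,j}$. By properties 2 and 3, at most $N$ of these positions are observed, and all observed ones have $x_i\cdot y_j$ even. Squared Hellinger distance is subadditive over independent observations. Flipping $\omega_{a,j}$ therefore changes the law of the data by at most $1/4$ in squared Hellinger distance, and hence by at most $1/2$ in total variation.

Put $W=\sum_{(i,j)\in U}e(x_i\cdot y_j)$. By the triangle inequality for $d_H$, the total losses on $U$ of any fixed estimate under the two values of $\omega_{a,j}$ sum to at least $W/2$. The two laws of the data share mass at least $1/2$, so the average of the two expected losses is at least $W/8$. Average over uniform $\omega$, sum over $(a,j)$, divide by $d^2$, and apply \eqref{eq:mass}.
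\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $\tau=\tau_*$, and let $z_0$ be an odd integer within $1$ of $m/4$. Stirling's formula gives $\P(Z=z_0)\ge c/\sqrt m$. Set
\[
b_0(z)=2\tau(z-z_0),\qquad b_1(z)=b_0(z)+h,\qquad N=\lceil\beta_\tau\rceil,\qquad\theta=\frac{\min\{1,\Psi\}}{64},
\]
where $h=\min\{1,[C_f(1+1/\beta_1)]^{-1/2}\}$.

For even $z$, the interval $[b_0(z),b_1(z)]$ lies in $\{|x|\ge\tau\}$. On that set, regularity gives $\Fi\le C_f/\beta_\tau$. By \eqref{eq:g},
\[
Ne(z)\le(\beta_\tau+1)\,\frac{h^2C_f}{4\beta_\tau}\le\frac14 .
\]
Next, $\gamma(b_0)\le4\tau m$ and $\gamma(b_1-b_0)\le1$. The left side of \eqref{eq:budget} is thus at most
\[
5\tau m\sqrt\theta+\theta\sqrt{D/\beta_\tau}.
\]
The two expressions for $\Psi$ in \eqref{eq:Psi} show that each term is at most $R$. Also $\Psi\ge\sqrt{\beta_1/D}$, so $\theta\ge1/D$. Finally, $e(z_0)=d_H^2(f(0),f(h))$ is a positive constant. Lemma~\ref{lem:assouad} gives $\risk(\Omega_{D,d})\ge c\theta/\sqrt m$. \qed

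\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Let $\mathcal O$ be the set of odd integers within $\sqrt m$ of $m/4$. Then $|\mathcal O|\le\sqrt m+1$, and $\mathcal O\subset[0,m]$ for large $m$. We have $\P(Z\text{ is odd})=(1-2^{-m})/2$ and ${\rm Var}\,Z=3m/16$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:odd}
\P(Z\in\mathcal O)\ge1/4 .
\end{equation}

For $f(x)=\frac12+\frac14\cos x$ we have $|f'|/[f(1-f)]=4|\sin x|/(3+\sin^2x)$, whose maximum is $1$. Take
\[
b_0(z)=0,\qquad b_1(z)=\pi z,\qquad N=D,\qquad\theta=\min\{1,R^2/(\pi m)^2\}.
\]
Then $\theta\ge1/D$ and \eqref{eq:budget} holds. Moreover $e(z)=0$ for even $z$, and $e(z)\ge1/4$ for odd $z$. Lemma~\ref{lem:assouad} and \eqref{eq:odd} prove the first claim.

For the second claim let $h=R/m\le m^{-1/2}$. Choose a continuously differentiable $f$ on $[0,(m+1)h]$ with $f(0)=1/4$ and $0<f'\le1/8$. We require that $f$ increase by $h/16$ on each interval $[zh,(z+1)h]$ with $z\in\mathcal O$, and by at most $1/(8D)$ in total elsewhere. Then $1/4\le f\le1/2$, so the derivative of $\log(f/(1-f))$ lies in $(0,2/3]$. Extend this log-odds function linearly on both sides. The result is a distribution function with $f'>0$ and $L\le1$.

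Take $b_0(z)=hz$, $b_1(z)=h(z+1)$, $N=D$ and $\theta=1$. Condition \eqref{eq:budget} holds because $hm+\sqrt2h\le2R$. We have $e(z)\le1/(4D)$ for even $z$, and $e(z)\ge(h/16)^2$ for $z\in\mathcal O$. Lemma~\ref{lem:assouad} and \eqref{eq:odd} give $\risk(\Omega_{D,d})\ge cR^2/m^2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:constant}}

For each of the three links there is $\tau\le C\ell$ such that $f(-\tau)$ and $1-f(\tau)$ are at most $1/(8D)$. Take $N=D$, $\theta=1$, and
\[
b_0(z)=\tau,\qquad b_1(z)=\tau\prod_{z'\in\mathcal O}\bigl(4(z-z')^2-1\bigr).
\]
For even $z$ every factor is at least $3$. Hence $b_1(z)\ge\tau$ and $e(z)\le1/(4D)$. For $z\in\mathcal O$, one factor equals $-1$ and the others are at least $15$. Hence $b_1(z)\le-\tau$ and $e(z)\ge1/4$.

Each factor has max-norm at most $17m^2$, so
\[
\gamma(b_1)\le\tau\,(17m^2)^{\sqrt m+1}\le\exp(C\sqrt\ell\log\ell).
\]
Thus \eqref{eq:budget} follows from the assumption on $R$. Lemma~\ref{lem:assouad} and \eqref{eq:odd} complete the proof. \qed

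\subsection{Proof of Proposition~\ref{prop:compare}}

\paragraph{Part (a).} Let $\mat\Xi$ have independent random signs on the random set $\Omega$ and zeros elsewhere. Symmetrize over the choice of $\Omega$. Then apply contraction twice, first to $t\mapsto t^2$ on $[-\pi/2,\pi/2]$ and then to $g-g(0)$. This gives
\[
\E\sup_{\X,\M\in G}\bigl|(\mu-\nu)\bigl((g(\X)-g(\M))^2\bigr)\bigr|
\le\frac C{dD}\,\E\sup_{\X\in G}|\langle\mat\Xi,\X\rangle|
=\frac{CR}D\,\E\|\mat\Xi\|\le\frac{CR}{\sqrt D}.
\]
By Markov's and Chernoff's inequalities, with probability at least $0.9$ the supremum on the left is at most $CR/\sqrt D$ and every row and column has at most $2D$ observed entries. For any such pattern, Lemma~\ref{lem:mle} and \eqref{eq:g} give the claim.

\paragraph{Part (b).} Let $\mat\Delta=\Mhat-\M$, and allow constants to depend on $\alpha$ and $f$. Since $|g'|\ge1/(2\sqrt{\beta_\alpha})$ on $[-\alpha,\alpha]$, Lemma~\ref{lem:mle} gives $\E\,\nu(\mat\Delta^2)\le CR/\sqrt D$.

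Write $\Delta_{i,j}=\langle u_i,v_j\rangle$ with $\sum_i\|u_i\|_2^2=\sum_j\|v_j\|_2^2\le2Rd$. Put
\[
a_i=\sqrt{R+\|u_i\|_2^2},\qquad b_j=\sqrt{R+\|v_j\|_2^2},\qquad F_{i,j}=\frac{\Delta_{i,j}^2}{a_ib_j}.
\]
The vectors $u_i\otimes u_i/a_i$ and $v_j\otimes v_j/b_j$ factor $\F$, so \eqref{eq:factor} gives $\|\F\|_*\le2Rd$. By \eqref{eq:mixnuc},
\[
\E\,\mu(\F)\le\frac{\E\,\nu(\mat\Delta^2)}R+\frac{4R}{\sqrt D}\le\frac{CR}{\sqrt D}.
\]
The averages of $a_i^2$ and of $b_j^2$ are at most $3R$, and $\|\mat\Delta\|_\infty\le2\alpha$. H\"older's inequality then gives
\[
\mu(\mat\Delta^2)\le\mu(\F)^{2/3}\Bigl(\frac1{d^2}\sum_{i,j}\Delta_{i,j}^2a_i^2b_j^2\Bigr)^{1/3}\le\mu(\F)^{2/3}(36\alpha^2R^2)^{1/3}.
\]
Jensen's inequality yields $\E\,\mu(\mat\Delta^2)\le C(R^4/D)^{1/3}$. The claim follows from \eqref{eq:g} and $|g'|\le1/4$. \qed

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{ABFR} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14, 1994.

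\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{BhJ} S.~A. Bhaskar and A.~Javanmard. 1-bit matrix completion under exact low-rank constraint. arXiv:1502.06689, 2015.

\bibitem{BJ} S.~Bhojanapalli and P.~Jain. Universal matrix completion. In \emph{Proc. ICML}, 2014.

\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26, 2006.

\bibitem{BSS} A.~Buja, W.~Stuetzle, and Y.~Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

\bibitem{BV} S.~P. Burnwal and M.~Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: Exact and stable recovery. arXiv:1908.00963, 2019.

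\bibitem{CZ} T.~Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem{DPVW} M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters. 1-bit matrix completion. \emph{Inf. Inference}, 3, 2014. arXiv:1209.3672.

\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM J. Comput.}, 39, 2010.

\bibitem{FNPPW} S.~Foucart, D.~Needell, R.~Pathak, Y.~Plan, and M.~Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986, 2019.

\bibitem{HSS} E.~Heiman, G.~Schechtman, and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms}, 45, 2014.

\bibitem{KLMS} O.~Klopp, J.~Lafond, E.~Moulines, and J.~Salmon. Adaptive multinomial matrix completion. \emph{Electron. J. Stat.}, 9, 2015.

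\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LS} T.~Lee and A.~Shraibman. Matrix completion from any given set of observations. In \emph{Proc. NIPS}, 2013.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182, 2015.

\bibitem{Riv} T.~J. Rivlin. \emph{An Introduction to the Approximation of Functions}. Dover, 1981.

\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40, 2011.

\end{thebibliography}

\end{document}
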